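# Near-Optimal Online Filtering with Exactly White Errors for Network-Wide Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed anomaly detectors save bandwidth by filtering at the monitors, and their accuracy is often analyzed by treating the filtering errors as independent noise. Threshold filters do not produce such errors. We give a zero-delay protocol, using shared randomness, that does: on every input, the coordinator's errors are exactly i.i.d. with any prescribed law. We then determine the cost of this guarantee. For every traffic distribution and every noise law, an explicit multiscale measure of unpredictability gives the minimum expected number of messages of a one-way protocol, up to a logarithmic factor and an additive constant. Our protocol meets this bound when each monitor knows the distribution of its own stream. For noise with a positive density, unpredictability plus mutual information similarly gives the minimum number of bits, up to a squared logarithm. Finally, for streams of bounded variation with at least as many monitors as time steps, and over a range of accuracies, the protocol maintains the PCA data matrix in spectral norm with a number of bits within a logarithmic factor of the worst-case optimum over all protocols. Deterministic protocols need polynomially more.

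## I. INTRODUCTION

Network operators collect measurements from many vantage points in order to find events that no single monitor can recognize. The subspace method of Lakhina et al. [2] does this by applying Principal Component Analysis (PCA) to the matrix of link loads. Shipping that matrix to one site becomes expensive as monitors multiply and sampling intervals shrink.

Huang et al. [1] let each monitor stay silent while its signal is within a slack δ of a prediction. They choose δ by stochastic matrix perturbation theory, modeling the errors as independent across monitors and time steps. This model is attractive because independent errors cancel. It also makes a filtered network look like an unfiltered one with noisier sensors, so that centralized statistical methods still apply.

A threshold filter does not behave this way. Its errors persist over time, and they align across monitors when a small change affects many links at once. Such changes are among the main targets of network-wide detection.

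We therefore ask whether a filter that rarely transmits can make the independent-noise model exactly true, and how little communication suffices.

**Our Contributions.** Monitors share random bits with the coordinator, and every point-to-point message is counted.

- *Exact errors.* Our protocol delivers, without delay, the true data plus i.i.d. noise of any chosen law. This holds for every input, including anomalous ones.
- *The cost, for every traffic distribution.* We define the unpredictability U of a stream of length T and put Λ = log₂(2T/(1+U)). Every one-way protocol with this guarantee sends at least U/2 messages in expectation. Given the stream's distribution, ours sends at most 2+3ΛU. No stationarity, Markov or moment assumption is needed.
- *Bits.* For noise with a positive density, the optimal number of bits lies between (U+I−1)/4 and O(Λ²(1+U+I)). Here I is the mutual information between the stream and its noisy version.
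- *Weaker requirements save little.* For U ≥ 1, accepting unbiased sub-Gaussian errors in place of Gaussian ones lowers the message lower bound by only O(√Λ). Feedback does not lower it when the other monitors' histories do not help predict the stream.
- *PCA.* Suppose n ≥ m monitors observe m samples each, with total variation at most V, and the matrix is wanted to spectral error η. Let R = V√(mn)/η lie between 216 and m. Our protocol uses O(nR^{2/3} log m) bits. In the worst case, every protocol needs Ω(nR^{2/3}) bits and every deterministic protocol needs Ω(nR).

**Prior Work.** Adaptive filters [3] guarantee worst-case precision. Randomized tracking exploits cancellation among sites for counts and related aggregates [4], [5]. Event-triggered estimation minimizes distortion for particular sources [6], or randomizes the trigger to keep the posterior of a Gaussian source Gaussian [7]. These methods do not prescribe the joint law of the errors on arbitrary inputs.

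Subtractive dither [8] and its extensions [9] do prescribe the error law, but quantize every sample. The closest general results concern exact channel simulation [10], [11]. Applied to the whole stream, they use I+O(log(2+I)) bits (with I in bits), but must see the stream before producing any output. Applied at each step, their bounds carry an additive term of order T, which is uninformative when most steps are silent. To our knowledge, the zero-delay cost in that regime has not been characterized for general sources.

Two ingredients of our protocol are borrowed. Changing a sample as rarely as possible while its distribution moves is the device of lazy online learning [12], [13]. Dyadic schedules are familiar from private continual counting [14]. Our lower bounds use the cut-and-paste property of communication protocols [15]. The new step is to couple a sample of the *future outputs* at all time scales, and to show that the resulting cost is nearly unavoidable.

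## II. PROBLEM DESCRIPTION AND BACKGROUND

There are n monitors and one coordinator. At step t = 0,…,T−1, where T ≥ 2, monitor i observes Yᵢ(t). A fixed finite number of synchronous communication rounds follows, and the coordinator then outputs row t of an estimate Ŷ. Outputs are never revised. All randomness of the protocol is shared and is independent of the traffic. A protocol is *one-way* if the coordinator never transmits.

When we count messages, their contents are unrestricted. When we count bits, messages are self-delimiting and include their direction and the number of rounds since the previous message on the link. Thus timing is paid for, and the bits on a link determine its transcript.

**The Subspace Method.** For a window Y of m rows, let A = YᵀY/m, and let Cₐ project onto the complement of the top k eigenvectors of A. A row y raises an alarm if ‖Cₐy‖² exceeds a threshold computed from the remaining eigenvalues [2]. Following [1], the *eigen-error* ε* is the root mean square difference between the true and estimated ordered eigenvalues.

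Theorem 1 of [1] bounds ε* under the assumption that the error columns are independent, radially symmetric and have i.i.d. entries. Some such assumption is essential. Suppose all monitors see 0 for half the window and δ for the other half. A last-value filter with slack δ stays silent, so Ŷ = 0. The centered covariance has eigenvalue nδ²/4, giving ε* = √n·δ²/4. The bound in [1] evaluates to at most δ²√(1+n/m), which for m = n is too small by a factor of order √n.

**Our Filtering Problem.** Let ν be any probability law on ℝ. Call a protocol **ν-white** if, for every fixed matrix Y, the entries of Ŷ−Y are i.i.d. with law ν. Taking ν = N(0,σ²) gives the assumptions of [1]. We require whiteness on all inputs and seek to minimize expected communication under a traffic distribution.

Write x for one monitor's stream and x̂ for its output column. For a sequence f and a set of times J, let ν_f^J be the law of (f(t)+ξₜ)_{t∈J}, with the ξₜ i.i.d. from ν. Define

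$$d_J(f,g)=\mathrm{TV}(\nu_f^J,\nu_g^J),$$

where TV is total variation distance. This distance satisfies the triangle inequality, increases with J, and ignores times at which f and g agree. For Gaussian noise, with Φ the standard normal distribution function,

$$d_J(f,g)=2\Phi\!\left(\frac{\|(f-g)_J\|_2}{2\sigma}\right)-1\le\min\left\{1,\frac{\|(f-g)_J\|_2}{\sigma}\right\},\tag{1}$$

and the inequality is tight up to a constant factor.

All time intervals are intersected with [0,T). Relative entropy D and mutual information are in nats. Constants in O(·) and Ω(·) are absolute.

## III. OUR APPROACH

The monitor and the coordinator hold a common *plan* Z ∈ ℝᵀ, which lists the values the coordinator will output unless told otherwise. The plan already contains noise. The monitor privately keeps a vector c and maintains the invariant that Z−c is i.i.d. noise. It moves c toward the data using the standard maximal coupling.

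**Lemma 1.** *Let Z have density p, and let p′ be another density with respect to the same measure. Put τ = TV(p,p′). Keep Z with probability min{1, p′(Z)/p(Z)}. Otherwise replace it by an independent draw from (p′−p)₊/τ. The result has density p′, and replacement occurs with probability τ.*

*Proof.* The kept part has density min(p,p′) and mass 1−τ. Replacement adds (p′−p)₊. ∎

**The Local Monitor Protocol.** Fix an integer K ≥ 1. The *level* ℓ(u) of step u is the largest ℓ ≤ K for which 2^ℓ divides u. Its *block* is B(u) = [u, u+2^{ℓ(u)}).

After seeing x(u), the monitor forms a forecast fᵘ of the stream, subject only to fᵘ(u) = x(u). The forecast may be randomized, independently of the protocol's other randomness. The simplest choice is the *hold forecast*, fᵘ(t) = x(u) for all t ≥ u.

```
Procedure Monitor(ν, K)
1. c := 0; draw Z with i.i.d. entries from ν, using shared randomness
2. for u = 0, …, T−1 do
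3.    observe x(u); form the forecast f; set B := B(u)
4.    let p, p′ be the densities of ν_c^B and ν_f^B
5.    apply Lemma 1 to Z restricted to B, with fresh randomness
6.    if it was replaced then send the new values on B
7.    set c := f on B
```

**The Coordinator Protocol.** The coordinator draws the same initial plans, independently for different monitors. At step u it installs any replacements it receives and outputs Z(u) for each monitor.

Exactness holds even if the traffic reacts to earlier outputs, provided that it does not see the messages or the shared randomness. Let 𝓗ᵤ consist of all randomness of the traffic and the forecasts, together with all outputs before step u. Row u of Y may be any function of 𝓗ᵤ.

**Lemma 2.** *For any forecasts, the errors at step u are i.i.d. with law ν given 𝓗ᵤ. In particular the protocol is ν-white. Given 𝓗ᵤ, a monitor transmits at step u with probability τᵤ = d_{B(u)}(c,fᵘ), where c is taken before the update.*

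*Proof.* We show by induction that, just before step u and given 𝓗ᵤ, the variables Z(t)−c(t) are i.i.d. with law ν over all t ≥ u and all monitors. This holds at u = 0.

Both c and fᵘ are determined by 𝓗ᵤ. Line 5 uses only the monitor's own block and fresh randomness. By Lemma 1, it transmits with probability τᵤ and leaves that block with law ν_{fᵘ}^{B(u)}, independent of the other remaining entries. So the invariant holds after line 7.

Now c(u) = x(u), so the errors at step u have the stated law. Conditioning on them does not affect later entries, which completes the induction. ∎

## IV. FORECAST SELECTION AND OPTIMAL COMMUNICATION

Poor forecasts cost messages but never affect exactness. We now choose forecasts that make the cost nearly optimal.

Let x have an arbitrary law P on ℝᵀ, with no reaction to the outputs. Let x^{[a]} be a conditionally independent copy of x given x(0),…,x(a). For h = 2,4,8,… and windows J_{h,j} = (jh,(j+1)h], j ≥ 0, define

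$$U(h)=\sum_j \mathbb E\,d_{J_{h,j}}\big(x,x^{[jh]}\big),\qquad U=\max_h U(h),\qquad \Lambda=\log_2\frac{2T}{1+U}.$$

Informally, U(h) counts the windows in which two plausible continuations of the same past can be told apart through the noise. Since U ≤ T−1, we have Λ ≥ 1. Let I = I(x; x+ξ), where ξ is independent i.i.d. noise from ν. Let M and L be the expected numbers of messages and bits on the monitor's link.

**Theorem 1.** *For every law P and every noise law ν, the following hold.*

*(a) Every one-way ν-white protocol has M ≥ U/2. Given P, the protocol of Section III achieves M ≤ 2+3ΛU.*

*(b) Suppose ν has an everywhere positive density. Every one-way ν-white protocol has L ≥ (U+I−1)/4. The messages in (a) can be encoded so that L = O(ΛI+Λ²(1+U)).*

*(c) Let ν = N(0,σ²) and U ≥ 1. Suppose a one-way protocol guarantees only that 𝔼 exp⟨v, x̂−x⟩ ≤ exp(σ²‖v‖²/2) for every input and every v ∈ ℝᵀ. Then M = Ω(U/√Λ).*

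*(d) The message lower bounds in (a) and (c) also hold for two-way protocols if, at each time, the future of x is conditionally independent of the other monitors' histories given its own history.*

The condition in (d) holds whenever the rows of Y, or their increments, are independent over time. The dependence across monitors is then arbitrary, and may have low rank.

### A. Step 1: From forecast errors to messages

For any stream and any forecasts, put Err(h) = Σⱼ d_{J_{h,j}}(x, f^{jh}).

**Lemma 3.**

$$\sum_u\tau_u\le\lceil T/2^K\rceil+2\sum_{\ell=1}^K\mathrm{Err}(2^\ell).\tag{2}$$

*Proof.* There are ⌈T/2^K⌉ steps of level K, and each contributes at most 1.

A step u of level ℓ < K has the form a+2^ℓ, where 2^{ℓ+1} divides a. Step a has level at least ℓ+1, so B(u) ⊂ B(a). Every step strictly between a and u has its block inside (a,u). Hence c = fᵃ on B(u) just before step u, and

$$\tau_u\le d_{B(u)}(f^a,x)+d_{B(u)}(x,f^u).$$

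Since B(u) ⊂ (a, a+2^{ℓ+1}], the first term is at most a term of Err(2^{ℓ+1}). Since fᵘ(u) = x(u), the second vanishes for ℓ = 0 and is otherwise at most a term of Err(2^ℓ). Different steps of one level use different terms. Summing over levels gives (2). ∎

*Proof of the upper bound in (a).* Draw fᵘ from P conditioned on x(0),…,x(u), using the hold forecast wherever this is undefined. Then 𝔼 Err(h) = U(h). Take K = ⌊Λ⌋, so that 2^K ≥ T/(1+U). Lemmas 2 and 3 give M ≤ 2+U+2KU ≤ 2+3ΛU. ∎

The monitor need not know P exactly.

**Proposition 1.** *If the forecasts are drawn from a model P′ and K = ⌈log₂T⌉, then M ≤ 1+4K(U+D(P‖P′)).*

*Proof.* Fix a window J and the history before it. Let p and q be the conditional densities on J under P and P′. Put φ(f) = ∫d_J(x,f)p(x) ∈ [0,1]. We have q ≤ 2p+2(√p−√q)² and ∫(√p−√q)² ≤ D(p‖q). Therefore ∫φq ≤ 2∫φp+2D(p‖q).

Averaging over histories and summing by the chain rule gives 𝔼 Err(h) ≤ 2U(h)+2D(P‖P′). Apply (2). ∎

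If P′ is a mixture giving weight w to P, then D(P‖P′) ≤ ln(1/w). A single protocol therefore serves any countable family of traffic models, at an additional cost of O(log T·ln(1/w)) messages.

### B. Step 2: From messages to bits

We use the Poisson functional representation of Li and El Gamal [11, Sec. II]. For any law q there is a shared random sequence with the following property. For every r ≪ q, the sender can select an index κ whose entry has law exactly r, with 𝔼 log₂κ ≤ D(r‖q)/ln 2+2. A self-delimiting code for κ takes at most 2log₂κ+1 bits.

Suppose both parties know a positive density qᵤ on ℝ^{B(u)}, determined by earlier outputs. Let pᵤ and p′ᵤ be the densities in line 4. In line 6, send the index of a draw from rᵤ = (p′ᵤ−pᵤ)₊/τᵤ, using a fresh shared sequence. The draw has the required law on every input, so Lemma 2 still holds. Moreover,

$$\tau_uD(r_u\|q_u)\le\tau_u\ln\frac1{\tau_u}+\Gamma_u,\qquad \Gamma_u=\int(p'_u-p_u)_+\ln^+\frac{p'_u}{q_u}.$$

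By concavity, Σᵤ𝔼[τᵤ ln(1/τᵤ)] ≤ M ln(T/M). The gaps between messages sum to at most T, so concavity also bounds the expected cost of the headers by O(M ln(eT/M)). Thus

$$L=O\Big(M\ln\frac{eT}{M}+\sum_u\mathbb E\,\Gamma_u\Big).\tag{3}$$

*Proof of the upper bound in (b).* Put ρ = p′ᵤ/qᵤ. The region ρ ≤ e² contributes at most 2τᵤ to Γᵤ. On the rest, ρ ln ρ ≤ 2(ρ ln ρ−ρ+1). The function in parentheses is nonnegative everywhere, and its integral against qᵤ is D(p′ᵤ‖qᵤ). Hence

$$\Gamma_u\le2\tau_u+2D(p'_u\|q_u).$$

No constant is charged to a silent step.

Choose qᵤ to be the conditional density of x̂_{B(u)} given x̂_{<u} under P. By Lemma 2, the errors are independent of the stream and the forecasts. So (fᵘ, x̂_{<u}) has the same law as (x, x̂_{<u}), and

$$\mathbb E\,D(p'_u\|q_u)=I\big(x;\hat x_{B(u)}\mid\hat x_{<u}\big).$$

The blocks of one level are disjoint intervals. By the chain rule, these terms sum to at most I on each of the K+1 levels. Therefore Σᵤ𝔼Γᵤ ≤ 2M+4ΛI.

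Finally, z ln(eT/z) increases on (0,T], and ln(eT/(1+U)) ≤ Λ. Hence M ln(eT/M) ≤ Λ·max{M, 1+U} ≤ 3Λ²(1+U). Substitute into (3). ∎

### C. Step 3: From unpredictability to lower bounds

**Lemma 4.** *Fix any protocol and its randomness. Let Y and Y′ agree through time a. Let H take column i from Y′ and all other columns from Y. If link i is idle during J = (a,b] in the runs on both Y and Y′, then the runs on H and Y have the same outputs during J.*

*Proof.* All three runs agree through time a. Induct over the rounds in J. In the run on H, monitor i has the same view as on Y′, so it sends nothing. Every other party has the same view as on Y, so nothing is sent to monitor i. Both statements therefore persist to the next round. ∎

*Proof of the lower bounds in (a) and (d).* Fix h and a window J = (a,a+h] of that scale. We choose identically distributed Y and Y′ that agree through time a, and whose i-th columns (x,x′) have the law of (x, x^{[a]}).

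- For a one-way protocol, set all other columns to zero. This does not change what monitor i sends.
- In case (d), let Y′ be a conditionally independent copy of the whole matrix given its rows through time a.

Let π(Y) be the probability that link i is used during J on input Y. For fixed Y and Y′, let G be the event that the outputs on Y and H differ during J, and let p be its probability. Lemma 4 gives p ≤ π(Y)+π(Y′). The windows are disjoint, so

$$\sum_J\mathbb E\,p\le2M.\tag{4}$$

For a white protocol, the two output columns have laws ν_x^J and ν_{x′}^J on J. Hence d_J(x,x′) ≤ p, and U(h) ≤ 2M for every h. ∎

*Proof of (c), including its two-way version.* Keep the same construction. Let Δ = (x′−x)_J, which we may assume is nonzero. Let ζ and ζ′ be the components along Δ/‖Δ‖ of the error columns on Y and H. The hypothesis implies that both have mean zero.

Jensen's inequality gives exp(λ𝔼[ζ|G]) ≤ exp(λ²σ²/2)/p for every real λ. Hence |𝔼[ζ1_G]| ≤ σp√(2 ln(1/p)), and likewise for ζ′. Outside G we have ‖Δ‖+ζ′−ζ = 0. Taking expectations,

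$$\|\Delta\|\le p\|\Delta\|+2\sigma p\sqrt{2\ln(1/p)}.$$

For p ≤ 1/2, (1) now gives d_J(x,x′) ≤ ψ(p), where ψ(p) = 6p√(ln(e/p)). For p > 1/2 this bound is trivial. The function ψ is increasing and concave on [0,1].

Assume z = 2M/U ≤ 1, since otherwise we are done. Take h with U(h) = U, pad the sum over windows with zeros to T terms, and apply Jensen's inequality and (4). This gives U ≤ Tψ(zU/T). In particular z > 0, and

$$1\le6z\sqrt{\ln(eT/U)+\ln(1/z)}\le6z\sqrt{2\Lambda}+6\sqrt z.$$

Thus z = Ω(1/√Λ). ∎

*Proof of the lower bound in (b).* Set the other columns to zero. Then x̂ is a function of the shared randomness and the bit string s on link i. The randomness is independent of x, so I is at most the entropy of s. Binary strings have a prefix-free encoding of length 2|s|+1, which gives I ≤ 2L+1. Also U ≤ 2M ≤ 2L. Adding these inequalities completes the proof of Theorem 1. ∎

Allowing plans with dependent entries gives an exact, though less explicit, formula.

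**Proposition 2.** *The infimum of M over one-way ν-white protocols equals*

$$\inf\ \mathbb E\sum_{u=0}^{T-1}\mathrm{TV}(\mu_{u-1},\mu_u).$$

*Here μ₋₁ is a fixed law on ℝᵀ. Each μᵤ is a law on ℝᵀ that depends measurably on x(0),…,x(u) and has marginal ν_x^{[0,u]} on [0,u].*

*Proof.* Given a protocol, set the other columns to zero. Let μᵤ be the law of the output column when the link is cut after step u, defining the coordinator arbitrarily on unreachable transcripts. If step u is silent, cutting after u or after u−1 gives the same output. So a message is sent at step u with probability at least TV(μᵤ₋₁,μᵤ).

Conversely, draw the plan from μ₋₁. At step u, apply Lemma 1 to the conditional laws of its remaining entries, given those already output, under μᵤ₋₁ and μᵤ. The two laws have the same marginal on [0,u). The new plan therefore has law μᵤ, and it is replaced with probability TV(μᵤ₋₁,μᵤ). ∎

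## V. EVALUATION

Our evaluation is analytical. We report no experiments.

### A. Message rates for basic traffic models

Table I lists long-run optimal messages per step for one-way white protocols, with 0 < s ≤ σ. The random walk has i.i.d. N(0,s²) increments.

**TABLE I.** Cost of white errors.

| Stream | Noise | Order of lim U(h)/T | Optimal rate |
|---|---|---|---|
| i.i.d. N(0,s²) | N(0,σ²) | min{1, s√h/σ}/h | Θ(s/σ) |
| Random walk | N(0,σ²) | min{1, sh/σ}/h | Ω(s/σ) and O((s/σ) log(2σ/s)) |
| Random walk | Uniform on [−σ,σ] | min{1, sh^{3/2}/σ}/h | Θ((s/σ)^{2/3}) |

For Gaussian noise, the third column comes from (1). For uniform noise, d_J = 1−∏ₜ(1−|Δₜ|/(2σ))₊, which has order min{1, ‖Δ‖₁/σ}. In each case the relevant scaled norm X of the Gaussian vector Δ satisfies 𝔼X² = O((𝔼X)²). By the Paley–Zygmund inequality, 𝔼 min{1,X} then has order min{1, 𝔼X}.

For the last column, the maximum over h gives the lower bound by Theorem 1(a). The sum over h gives the upper bound by (2), with K large.

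In the first row, I/T ≤ s²/(2σ²). Mutual information alone therefore understates the zero-delay cost by an unbounded factor. The other rows show that i.i.d. uniform errors, which [1] uses as a working model, can cost polynomially more than Gaussian errors of the same size.

### B. Detection accuracy vs. communication cost

With Gaussian noise, σ controls both cost and accuracy.

**Corollary 1.** *Run the protocol with ν = N(0,σ²).*

*(i) For any fixed m×n window Y, estimate A = YᵀY/m by Ã = ŶᵀŶ/m−σ²·Id. With λ̄ = tr(A)/n,*

$$\mathbb E\,\varepsilon_*^2\le\frac{n+1}{m}\,(2\sigma^2\bar\lambda+\sigma^4).$$

*(ii) Let Ĉ be an orthogonal projection of rank n−k ≥ 1 and Q ≥ 0 a threshold, both computed from earlier outputs. Raise an alarm when ‖Ĉŷ‖²/σ² exceeds the (1−μ)-quantile of the noncentral χ² law with n−k degrees of freedom and noncentrality Q/σ². On any traffic, a row with ‖Ĉy‖² ≤ Q raises an alarm with conditional probability at most μ.*

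*Proof.* Write Ŷ = Y+σW with W standard Gaussian. Then

$$m(\tilde A-A)=\sigma(Y^{\mathsf T}W+W^{\mathsf T}Y)+\sigma^2(W^{\mathsf T}W-m\,\mathrm{Id}).$$

The two terms are uncorrelated, since one is odd in W and the other even. Their expected squared Frobenius norms are 2σ²(n+1)mnλ̄ and σ⁴mn(n+1). The Hoffman–Wielandt inequality, nε*² ≤ ‖Ã−A‖_F², gives (i).

By Lemma 2, ‖Ĉŷ‖²/σ² is conditionally noncentral χ² with noncentrality ‖Ĉy‖²/σ². This family increases stochastically in its noncentrality, which gives (ii). ∎

Part (i) is a mean-square counterpart of the bound in [1], with no assumption on the errors. Also, if a normal row has law N(0,Σ), its estimate has law exactly N(0,Σ+σ²·Id). The population eigenvectors are unchanged, and a threshold calibrated for this law has exactly its nominal false alarm probability.

### C. System Scalability

We now compare against protocols that need not be white. Let T = m, and let 𝒴 be the set of matrices whose columns satisfy |x(0)|+Σₜ|x(t)−x(t−1)| ≤ V. The goal is ‖Ŷ−Y‖₂ ≤ η in spectral norm, which preserves every singular value to within η. Put R = V√(mn)/η. A threshold filter with slack η/√(mn) meets the goal with at most nR messages.

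**Theorem 2.** *Let n ≥ m and 216 ≤ R ≤ m.*

*(a) With hold forecasts and Gaussian noise, our protocol meets the goal on each Y ∈ 𝒴 with probability at least 1−e^{−2n}. It uses O(nR^{2/3}) messages and O(nR^{2/3} log m) bits in expectation.*

*(b) Every protocol, even a two-way one, that meets the goal with probability at least 2/3 on each Y ∈ 𝒴 uses Ω(nR^{2/3}) expected bits on some Y ∈ 𝒴.*

*(c) Every deterministic protocol, even a two-way one, that meets the goal on 𝒴 uses Ω(nR) bits on some Y ∈ 𝒴.*

*Proof of (a).* Take σ = η/(4√n) and K = ⌈log₂m⌉. A standard Gaussian m×n matrix has norm above √m+√n+z with probability at most e^{−z²/2} [16]. Taking z = 2√n gives the accuracy claim.

By (1), a window of length h on which x has variation V_J contributes at most min{1, √h·V_J/σ} to Err(h). Thus, for h ≤ 2^K,

$$\mathrm{Err}(h)\le\min\{2m/h,\ 4R\sqrt{h/m}\}.$$

Split the sum in (2) at h = mR^{−2/3}. Both parts are geometric, so M = O(R^{2/3}) for each monitor.

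To count bits, consider the coordinate z = ⟨y,**1**⟩/(σ√|B(u)|) of ℝ^{B(u)}. Let qᵤ make z standard Cauchy and the orthogonal coordinates independent N(0,σ²). Under p′ᵤ, z is N(θ,1) with |θ| ≤ √m·V/σ = 4R, and the orthogonal coordinates have the same law as under qᵤ. Hence p′ᵤ/qᵤ = O(R²) and Γᵤ = O(τᵤ log R). Apply (3). ∎

For the lower bounds, fix N ≤ m and put b = ⌊m/N⌋ and γ = V/(2N). Given S ∈ {±1}^{N×n}, form Y(S) by repeating each row of γS exactly b times and padding with zeros. Then Y(S) ∈ 𝒴. Since b ≥ m/(2N),

$$\gamma^2b\ge\frac{V^2m}{8N^3}=\frac{\eta^2R^2}{8nN^3}.\tag{5}$$

Also, at most 2^{2β+n} transcripts have total length at most β. This follows by encoding each link's string s in 2|s|+1 bits.

*Proof of (b).* Take N = ⌊R^{2/3}/4⌋ ≥ 9. Suppose ‖Ŷ−Y(S)‖₂ ≤ η. Averaging each group of b rows of Ŷ and dividing by γ gives Ŝ with ‖Ŝ−S‖₂ ≤ η/(γ√b). By (5),

$$\|\hat S-S\|_F^2\le\frac{N\eta^2}{\gamma^2b}\le\frac{8nN^4}{R^2}\le\frac{nN}{8}.$$

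So the signs of Ŝ differ from S in at most nN/8 places.

Suppose the expected cost is at most β on every input in 𝒴. By Markov's inequality, the protocol succeeds within 6β bits with probability at least 1/2. Some fixed value of its randomness therefore does so for half of all S. A Hamming ball of radius nN/8 has at most 2^{0.55nN} points. Hence

$$2^{nN-1}\le2^{12\beta+n}\,2^{0.55nN},$$

and β = Ω(nN). ∎

*Proof of (c).* Take N = ⌊R/6⌋ ≥ 36. Suppose the worst-case cost β satisfies 2β+n ≤ nN/8. Then some transcript is shared by a fraction at least 2^{−nN/8} of the sign matrices. The inputs with a given transcript form a product 𝒮₁×…×𝒮ₙ of sets of columns [15]. The densities ρᵢ of these sets satisfy Σᵢ ln(1/ρᵢ) ≤ nN/8.

Let v be uniform in {±1}^N, and let eᵢ be its expected Hamming distance to 𝒮ᵢ. The bounded differences inequality [17] gives ρᵢ ≤ exp(−2eᵢ²/N). By Cauchy–Schwarz, Σᵢeᵢ ≤ nN/4. So some v satisfies

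$$\sum_i\big[\mathrm{dist}(v,\mathcal S_i)+\mathrm{dist}(-v,\mathcal S_i)\big]\le nN/2.$$

Let S⁺ and S⁻ have as their i-th columns the points of 𝒮ᵢ nearest to v and to −v, respectively. Then vᵀ(S⁺−S⁻)**1** ≥ nN, so ‖S⁺−S⁻‖₂ ≥ √(nN). By (5),

$$\|Y(S^+)-Y(S^-)\|_2\ge\gamma\sqrt{bnN}\ge\frac{\eta R}{\sqrt8\,N}>2\eta.$$

These two inputs have the same transcript and hence the same output, a contradiction. Thus 2β+n > nN/8, and β = Ω(nR). ∎

## VI. CONCLUSION

Given shared randomness, the independent-noise model of filtering can be enforced exactly, on every input and without delay. For one-way protocols, its message cost is determined up to a logarithmic factor by how unpredictable the traffic is at its hardest time scale. In the regime of Theorem 2, whiteness costs at most a logarithmic factor over the best protocol of any kind, and improves the deterministic dependence on R to R^{2/3}.

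Our lower bounds concern protocols that reconstruct the data. They do not cover protocols that output only alarms, or networks in which a broadcast counts as one message. We also do not bound the running time of conditional sampling or of index selection. The logarithmic gap for a random walk with Gaussian errors remains open.
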